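\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rp}{\mathbb{R}_{\ge 0}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\yr}{y_{\rm ref}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{Funnel control of linear minimum phase systems under\\ output measurement losses of arbitrary bounded duration}
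\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We treat output tracking for linear minimum phase systems with known strict relative degree and positive definite high-frequency gain, when the output measurement is repeatedly lost. The funnel controller of Berger and Lanza needs short losses and long periods of availability, both relative to known bounds on the plant. We only assume that every time window of some length $T$ contains measurements of total duration at least some $\delta>0$. For funnels of positive limiting width we prove two results. First, a single adaptive controller keeps input and state bounded, and keeps the error in a prescribed funnel whose boundary has a pole of infinite order at the end of each loss. It uses exact values of the error, but no derivatives, no bounds on the plant, and neither $T$ nor $\delta$. Second, suppose that such bounds, $T$ and $\delta$ are known, the reference is known in advance, the measurement is initially available, and disturbances are small. Then a linear controller keeps the error in one fixed funnel at all times, including during the losses. Both controllers bridge a loss by a polynomial input.

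\medskip\noindent
\emph{Keywords:} linear systems, funnel control, measurement losses, minimum phase, adaptive control
\end{abstract}

\section{Introduction}

This paper is concerned with tracking under prescribed error bounds when the sensor signal of an unknown linear plant disappears at unpredictable times. Faulty sensors, shared networks and jamming all cause such outages. While an outage lasts the plant runs in open loop, and the question is how long this can be tolerated without a model.

For stabilization the question has been studied under the name of denial-of-service~\cite{DePersisTesi}. With a model, a predictor copes with outages that occupy any fraction of the time less than one~\cite{FengTesi}. The model can be replaced by previously recorded data~\cite{LiuEtAl} or by learning from state and input measurements~\cite{GaoJiangChai}. These works do not prescribe the transient of a tracking error. For a loss of actuation, the recent paper~\cite{DongGuoBerger} estimates how long a prescribed bound survives.

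Funnel control~\cite{IlchmannRyanSangwin,BergerIlchmannRyan} enforces prescribed transients without a model; see~\cite{Survey} for a survey and~\cite{IlchmannRyanTownsend,SchaaBerger} for designs which avoid output derivatives when the measurement is uninterrupted. Measurement losses were brought into this theory by Berger and Lanza~\cite{BergerLanza}, whose Theorem~4.1 is, to our knowledge, still the strongest result on the problem. They apply zero input during a loss and afterwards restart a funnel controller with a widened funnel. Their theorem needs the first $r-1$ output derivatives, where $r$ is the relative degree, and bounds on the plant and on its initial internal state. If internal dynamics are present, it also restricts the maximal duration $\Delta$ of a loss and the minimal duration $\delta$ of availability. In their mass-on-car example the restrictions read $\Delta\le 0.0501\,$s and $\delta\ge 18.8\,$s. They ask for better estimates, and suggest a nonzero input during the losses, based on knowledge of the plant.

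We show that $\Delta$ and $\delta$ can be arbitrary. Sharper estimates alone cannot achieve this, because the feedback law of~\cite{BergerLanza} does fail for long losses (Example~\ref{Ex:zero}). Our controller fits a polynomial to the measured error on a short time slot, and adds a correction to the input which remains active during later losses. In Section~\ref{Sec:Main} we state two results for funnels of positive limiting width.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{Thm:adaptive} gives tracking with bounded input in a shifted funnel of infinite initial width. It assumes exact measurements, but needs no derivatives, no bounds on the plant or its initial state, and no minimal length of the availability intervals.
\item Theorem~\ref{Thm:fixed} shows that the funnel need not be widened at all, so that the error bound also holds while the output is not measured. It assumes known bounds, a reference known in advance, initial availability and small disturbances.
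\end{itemize}
Section~\ref{Sec:Ex} shows that some bound on the loss durations must exist in the first result, and that the polynomial degree in the second has the optimal order.

Several ingredients are borrowed. Alternating phases of estimation and control come from Miller's periodic controllers~\cite{Miller}. Local polynomial models of the output are used in~\cite{FliessJoin,FraileMarchiTabuada}, and the predictability of band-limited signals is classical~\cite{Brown}. Our adaptation combines switching at error thresholds, as in Miller and Davison~\cite{MillerDavison}, with a repeated sweep through candidate controllers, as in M{\aa}rtensson~\cite{Martensson}. The new step is Proposition~\ref{Prop:main}. In suitable coordinates the amplification caused by the losses is bounded independently of the number $\nu$ of fitted coefficients, whereas the internal state enters with a factor $2^{-\nu}$. A small-gain argument therefore succeeds for any bounded loss duration.

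\paragraph{Nomenclature.}
We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\rp=[0,\infty)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the essential supremum norm on $\cL^\infty$. On the Sobolev space $\cW^{r,\infty}$ we use $\|f\|_{r,\infty}:=\max_{0\le i\le r}\|f^{(i)}\|_\infty$. Polynomials have coefficients in $\R^m$. An $m\times m$ matrix acts on $(\R^m)^\nu$ block by block.

\section{Problem formulation and system class}

\subsection{System class}
We consider systems with input and output in $\R^m$ of the form
\begin{equation}\label{eq:sys}
\begin{aligned}
y^{(r)}(t)&=\sum_{i=1}^r R_i y^{(i-1)}(t)+S\eta(t)+\Gamma u(t)+d_1(t),\\
\dot\eta(t)&=Q\eta(t)+Py(t)+d_2(t).
\end{aligned}
\end{equation}
The state is $x=(y,\dots,y^{(r-1)},\eta)$ with $x(0)=x^0$, and $d=(d_1,d_2)\in\cL^\infty$ is a disturbance. Every linear system with strict relative degree $r$ can be written in this form with $d=0$, see~\cite[Lem.~3.5]{IlchmannRyanTownsend}. The dimension of $\eta$ is finite, unknown and possibly zero. Solutions are locally absolutely continuous functions $x$ which satisfy~\eqref{eq:sys} almost everywhere.

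\begin{Definition}
System~\eqref{eq:sys} belongs to $\Sigma_{m,r}$ if $Q$ is Hurwitz and $\Gamma+\Gamma^\top>0$. For $L\ge1$ it belongs to $\Sigma_{m,r}(L)$ if, moreover,
\[
\|R_i\|,\|S\|,\|P\|,\|Q\|,\|\Gamma\|\le L,\qquad \Gamma+\Gamma^\top\ge \tfrac2L I,\qquad \|\ee^{Qt}\|\le L\ee^{-t/L}\quad(t\ge0).
\]
\end{Definition}

For $d=0$ the class $\Sigma_{m,r}$ consists of the plants considered in~\cite{BergerLanza}. Each of its members lies in $\Sigma_{m,r}(L)$ for all large $L$.

\subsection{Control objective}
Let $\yr\in\cW^{r,\infty}(\rp;\R^m)$ be a reference and $e:=y-\yr$. Following~\cite{BergerLanza}, we describe the sensor by an availability function $a:\rp\to\{0,1\}$. At time $t$ the controller learns $a(t)$, and it receives a measurement only if $a(t)=1$. It can apply an input at all times. We allow any measurable $a$, and denote the start of the current period of availability by
\[
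\tau(t):=\min\{s\in[0,t]\mid a=1\text{ a.e. on }[s,t]\}.
\]
Funnel boundaries are reciprocals of functions from the sets
\begin{align*}
\Phi&:=\{\phi:\rp\to\rp\mid \phi\not\equiv0\text{ is nondecreasing, bounded and globally Lipschitz}\},\\
\Phi_0&:=\{\phi\in\Phi\mid \phi(s)=O(s^p)\text{ as }s\to0\text{ for every }p\in\N\}.
\end{align*}
For instance, $\Phi_0$ contains $s\mapsto\lambda^{-1}\ee^{-1/s}$. It also contains functions which vanish on $[0,s_0/2]$ and equal $1/\lambda$ on $[s_0,\infty)$, for any recovery time $s_0>0$ and any accuracy $\lambda>0$.

The objective is to keep $u$ and $x$ bounded and to achieve
\begin{equation}\label{eq:objective}
\sup_{t\ge0}\vp(t)\|e(t)\|<1 .
\end{equation}
We consider two choices of $\vp$. The \emph{shifted funnel}, as in~\cite{BergerLanza}, is given by
\begin{equation}\label{eq:shifted}
\vp(t)=\vp_0(t-\tau(t)),\qquad \vp_0\in\Phi_0,
\end{equation}
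and imposes no constraint during a loss. A \emph{fixed funnel} is given by some $\vp\in\Phi$ which does not depend on $a$.

\section{Controller design}

We first construct a linear controller with four parameters: a slot length $h$, an order $\nu$, a gain $\kappa$, and the fraction $\vartheta$ of a slot on which data are required. We then add a rule which selects these parameters online.

\subsection{Availability and loss of measurement}

\begin{Assumption}\label{Ass:a}
There are $T\ge\delta>0$ such that $a$ belongs to
\[
\cP(T,\delta):=\Big\{a:\rp\to\{0,1\}\text{ measurable}\ \Big|\ \int_t^{t+T}a(s)\dd s\ge\delta\text{ for all }t\ge0\Big\}.
\]
\end{Assumption}

This is the usual condition of persistent excitation, cf.~\cite{ChitourSigalotti}. No relation between $T$, $\delta$ and the plant is required.

\begin{Remark}\label{Rem:dwell}
Suppose that each loss lasts at most $\Delta$ and each period of availability at least $\delta$. A window of length $\Delta+\delta$ either meets at most one loss or contains a whole period of availability. Hence $a\in\cP(\Delta+\delta,\delta)$, whatever the values of $\Delta,\delta>0$.
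\end{Remark}

\subsection{Choice of design parameters}\label{Sec:Par}
Fix once and for all a nondecreasing $\chi\in C^\infty(\R;\R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Dependence of constants on $m$, $r$ and $\chi$ is not indicated. Let $L\ge1$, $T\ge\delta>0$ and a bandwidth $\sigma\ge0$ be given.
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Set
\begin{equation}\label{eq:par}
\kappa:=\frac1{L^3},\quad \vartheta:=\frac{\delta}{2T},\quad \gamma:=\frac1{8L^4},\quad \omega_0:=\frac{2\max\{L,\sigma\}}{\gamma},\quad K:=\ee^{3\omega_0T}.
\end{equation}
\item Choose an integer $\nu$ with
\begin{equation}\label{eq:nu}
\nu>r,\qquad 2^\nu\ge10KL^3 .
\end{equation}
\item Choose a small $h>0$, as specified in Section~\ref{Sec:Adapt} or in Appendix~\ref{App:B}.
\end{enumerate}
For the shifted funnel we take $\sigma=0$. For a fixed funnel we take $\sigma>0$ and smooth the reference as follows. For $t<0$ define $\yr(t)$ as $\chi(t+1)$ times the Taylor polynomial of $\yr$ at $0$ of degree $r-1$. Fix once and for all a real Schwartz function $\zeta$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$, and put
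\begin{equation}\label{eq:smooth}
y_\sigma(t):=\int_\R\zeta(s)\,\yr(t-s/\sigma)\dd s .
\end{equation}
This is the only place where future values of $\yr$ are used.

\subsection{Feedback law}
Let $t_k:=kh$, $I_k:=[t_k,t_{k+1}]$ and $\chi_k(t):=\chi((t-t_k)/h)$ for $k\in\N_0$. The controller receives an error signal $w$ whenever $a=1$. It determines a set $\cK\subseteq\N$ of update slots and the input by
\begin{equation}\label{eq:ctrl}
\boxed{\begin{aligned}
k\in\cK\ &:\Longleftrightarrow\ k-1\notin\cK\ \text{ and }\int_{I_{k-1}}a(s)\dd s\ge\vartheta h,\\
p_k&:=\operatorname*{arg\,min}_{\deg p<\nu}\int_{I_{k-1}}a(s)\|w(s)-p(s)\|^2\dd s,\qquad k\in\cK,\\
v(t)&:=-\kappa\sum_{k\in\cK}\chi_k(t)p_k(t),\qquad u(t):=v^{(r)}(t).
\end{aligned}}
\end{equation}
The minimizer is unique, since the data occupy a set of positive measure, and it is linear in $w$. The input on $I_k$ is smooth and depends only on data from $[0,t_k]$. Hence the closed loop has a unique global solution, constructed slot by slot, and $u=0$ on $I_0$. At most $2h$ after the start of a loss the updates cease. From then until the loss ends, $u$ is a single polynomial of degree less than $\nu-r$.

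\subsection{Adaptation}\label{Sec:Adapt}
Let $\vp$ be given by~\eqref{eq:shifted}. Put $L_j:=1+\max\{i\in\N_0\mid 2^i\text{ divides }j\}$ for $j\in\N$. This sequence takes every value in $\N$ infinitely often. The adaptive controller works in stages $j=1,2,\dots$, the first of which starts at $s_1:=0$. In stage $j$ it runs~\eqref{eq:ctrl} afresh, with time origin $s_j$, with $w=e$, and with
\begin{equation}\label{eq:stage}
\boxed{\begin{gathered}
\kappa_j:=L_j^{-3},\qquad \vartheta_j:=\tfrac12L_j^{-2},\qquad \nu_j:=r+80L_j^6,\qquad h_j:=(4^j\Lambda_j)^{-\nu_j},\\
\Lambda_j:=L_j+L_j\,\ee^{(r+4)L_js_j}\Big(1+s_j+\int_0^{s_j}\|u(s)\|\dd s\Big).
\end{gathered}}
\end{equation}
The next stage starts at the first time $s_{j+1}=t>s_j$ at which
\begin{equation}\label{eq:switch}
\boxed{\ \vp(t)\|e(t)\|\ge1-2^{-j}\quad\text{or}\quad \|u(t)\|+\int_{\max\{s_j,t-1\}}^t a(s)\|e(s)\|\dd s\ge h_j^{-\nu_j-r}.\ }
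\end{equation}
If there is no such time, then $s_{j+1}:=\infty$. The test uses only available data: if $\vp(t)>0$, then $\tau(t)<t$, and $e(t)$ is determined by past measurements and continuity.

\section{Main results}\label{Sec:Main}

The first result concerns the adaptive controller, which depends on nothing but $m$, $r$, $\chi$ and $\vp_0$.

\begin{Theorem}\label{Thm:adaptive}
Let $\vp_0\in\Phi_0$. Consider any system~\eqref{eq:sys} in $\Sigma_{m,r}$, any initial value, any $d\in\cL^\infty$, any $\yr\in\cW^{r,\infty}(\rp;\R^m)$, and any $a$ satisfying Assumption~\ref{Ass:a}. Then the controller~\eqref{eq:ctrl}--\eqref{eq:switch} has the following properties:
\begin{enumerate}[label=(\roman*)]
\item there are finitely many stages, and the closed loop has a unique solution on $\rp$;
\item the error satisfies~\eqref{eq:objective} for the shifted funnel~\eqref{eq:shifted};
\item $u$ and $\eta$ are bounded, and $y\in\cW^{r,\infty}(\rp;\R^m)$.
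\end{enumerate}
\end{Theorem}

The second result concerns the linear controller and a fixed funnel. It also admits measurement noise $n\in\cL^\infty(\rp;\R^m)$.

\begin{Theorem}\label{Thm:fixed}
Let $L\ge1$, $T\ge\delta>0$, $q\in[0,1)$ and $\vp\in\Phi$. There are $\sigma,h,\ve,U>0$ and $\nu\in\N$, depending only on these data, with the following property. Consider any system in $\Sigma_{m,r}(L)$, any $a\in\cP(T,\delta)$ with $a=1$ on $[0,\delta]$, and any reference and initial value with
\[
\|\yr\|_{r,\infty}\le L,\qquad \|x^0\|\le L,\qquad \vp(0)\|e(0)\|\le q .
\]
Then the controller~\eqref{eq:par},~\eqref{eq:ctrl} with $w=y+n-y_\sigma$ achieves:
\begin{enumerate}[label=(\roman*)]
\item if $\|d\|_\infty,\|n\|_\infty\le\ve$, then~\eqref{eq:objective} holds, so the error stays in the funnel also during the losses;
\item $\|x\|_\infty+\|u\|_\infty\le U(1+\|d\|_\infty+\|n\|_\infty)$ for all $d,n\in\cL^\infty$.
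\end{enumerate}
With $\lambda:=\min\{1,(1-q)/(4\|\vp\|_\infty)\}$ and a constant $C_L$ depending only on $L$, one can take
\begin{equation}\label{eq:order}
\nu\le C_L(1+T)\lambda^{-1/r}.
\end{equation}
\end{Theorem}

Both proofs are given in Appendix~\ref{App:B}.

\begin{Remark}
By Remark~\ref{Rem:dwell}, neither theorem restricts $\Delta$ or $\delta$. Three differences from~\cite[Thm.~4.1]{BergerLanza} go in the other direction. First, that theorem is stated also for unbounded $\vp_0$, which we do not cover; its explicit input bound, however, is finite only for bounded $\vp_0$. Second, the number $L$ in Theorem~\ref{Thm:fixed} also bounds $Q$, $\Gamma$ and $(\Gamma+\Gamma^\top)^{-1}$, which the design in~\cite{BergerLanza} does not require. Third, the funnel in Theorem~\ref{Thm:adaptive} has infinite initial width, as it must if the initial value is arbitrary.
\end{Remark}

When bounds are known, the shifted funnel can be given finite width. This needs neither future values of the reference nor small disturbances.

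\begin{Corollary}\label{Cor}
Let $L\ge1$, $T\ge\delta>0$ and $\vp_0\in\Phi_0$. There are $\nu\in\N$ and $h,\ve,U>0$ such that the controller~\eqref{eq:par},~\eqref{eq:ctrl} with $\sigma=0$ and $w=e$ achieves
\[
\big(\ve+\vp_0(t-\tau(t))\big)\|e(t)\|<1\quad\text{and}\quad\|u(t)\|\le U\qquad\text{for all }t\ge0
\]
for every system in $\Sigma_{m,r}(L)$ and every $a\in\cP(T,\delta)$, provided that $\|x^0\|,\|\yr\|_{r,\infty},\|d\|_\infty\le L$.
\end{Corollary}

\section{Examples}\label{Sec:Ex}

Three examples with $m=1$ show which features of the results cannot be avoided.

\begin{Example}[The feedback law has to be changed]\label{Ex:zero}
The system
\[
\dot y=2\eta+u,\qquad \dot\eta=-\eta+y,\qquad y(0)=0,\quad\eta(0)>0,
\]
belongs to $\Sigma_{1,1}$. Let $\yr=0$, and let periods of availability of length $\delta$ alternate with losses of length $\Delta>\delta+\ln3$. Suppose that $u=-k(t)y$, where $k$ is locally bounded and vanishes during the losses. For every choice of the funnel, the law of~\cite{BergerLanza} has this form along any solution with bounded input.

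The off-diagonal entries of the closed-loop matrix are positive, so $y,\eta\ge0$ and $\dot\eta\ge-\eta$. The transition matrix over a loss is nonnegative, with lower right entry $(\ee^\Delta+2\ee^{-2\Delta})/3$. Thus $\eta$ grows at least by the factor $\ee^{\Delta-\delta}/3>1$ in every period. Hence $\eta$ is unbounded, and so is $y$.
\end{Example}

\begin{Example}[The loss durations must be bounded]\label{Ex:bounded}
Let $y^{(r)}=u+d_1$, and suppose that $a=0$ on successive disjoint intervals of lengths $\Delta_k\to\infty$. Take any deterministic causal controller for which the closed loop has unique global solutions. Put $d_1=0$ outside these intervals, and $d_1=1$ or $d_1=-1$ on each of them. The input on the $k$th interval does not depend on the $k$th sign. The two possible outputs at its right endpoint therefore differ by $2\Delta_k^r/r!$, and choosing the signs one after another makes $y$ unbounded.

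Consequently, among loss patterns with a positive minimal time of availability, the conclusions (ii) and (iii) of Theorem~\ref{Thm:adaptive} can be guaranteed exactly for those with bounded loss durations.
\end{Example}

\begin{Example}[The degree has optimal order]\label{Ex:degree}
Let $y^{(r)}=u$, $\lambda\in(0,1]$ and $\yr(t)=\lambda\cos(\lambda^{-1/r}t)$, so that $\|\yr\|_{r,\infty}\le1$. Suppose that, on a compact interval of length $\Delta$, we have $|e|<\lambda$ and $u$ is a polynomial of degree less than $\nu-r$. There $y$ is a polynomial of degree less than $\nu$, and it has alternating signs at the extrema of $\yr$. Counting its zeros gives
\[
\nu\ge\lfloor\Delta\lambda^{-1/r}/\pi\rfloor .
\]
Hence no controller which bridges a loss by one polynomial can improve the growth of~\eqref{eq:order} in $T$ or in $1/\lambda$.
\end{Example}

\section{Conclusion}

For the class $\Sigma_{m,r}$ and funnels of positive limiting width, the internal dynamics impose no limit on the bounded loss durations that can be tolerated. With exact measurements, a shifted funnel from $\Phi_0$ can be enforced without any quantitative knowledge. Under the further hypotheses of Theorem~\ref{Thm:fixed}, the funnel need not be shifted.

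These are feasibility results. The orders $\nu$ obtained from our estimates are very large, and the slot lengths and admissible noise levels are very small. We make no claim about numerical performance. Designs with moderate noise amplification, and funnels whose width tends to zero, remain to be studied.

\appendix
\section{Technical lemmas}

We begin with two standard facts from approximation theory.

\begin{Lemma}\label{Lem:analytic}
Let $V$ be a finite-dimensional space of real-analytic maps $\R\to\R^m$ with a norm $|\cdot|_V$, and let $T\ge\delta>0$. There is $c>0$ such that $|f|_V\le c\int_\Omega\|f(s)\|\dd s$ for all $f\in V$ and all measurable $\Omega\subseteq[0,T]$ of measure at least $\delta$.
\end{Lemma}
\begin{proof}
Otherwise there are $f_i$ and $\Omega_i$ with $|f_i|_V=1$ and $\int_{\Omega_i}\|f_i\|\to0$. A subsequence converges in $V$, and hence uniformly on $[0,T]$, to some $f\ne0$. Since $f$ has finitely many zeros in $[0,T]$, there is $\alpha>0$ such that $\{s\in[0,T]\mid\|f(s)\|<2\alpha\}$ has measure less than $\delta/2$. Then $\int_{\Omega_i}\|f_i\|\ge\alpha\delta/2$ for large $i$ in the subsequence, a contradiction.
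\end{proof}

\begin{Lemma}\label{Lem:smooth}
There is $c_r\ge1$ such that, for all $\yr\in\cW^{r,\infty}(\rp;\R^m)$, $\sigma>0$ and $j\in\N_0$,
\[
\|y_\sigma-\yr\|_\infty\le c_r\sigma^{-r}\|\yr\|_{r,\infty},\qquad \|y_\sigma^{(j)}\|_\infty\le c_r\sigma^j\|\yr\|_{r,\infty}.
\]
\end{Lemma}
\begin{proof}
The extension to $\R$ is a bounded operator in the $\cW^{r,\infty}$ norms. The function $\zeta$ has integral $1$, and its moments of positive order vanish. Taylor's formula in~\eqref{eq:smooth} therefore gives the first estimate. The second is clear for $j=0$. For $j\ge1$ it follows from Bernstein's inequality~\cite[Ch.~11]{Boas}: a bounded function $f$ on $\R$ whose Fourier transform is supported in $[-\sigma,\sigma]$ satisfies $\|\dot f\|_\infty\le\sigma\|f\|_\infty$. We apply it repeatedly to $z^\top y_\sigma$ for unit vectors $z$.
\end{proof}

The following \emph{standing hypotheses} apply in the rest of this appendix. The system belongs to $\Sigma_{m,r}(L)$, we have $a\in\cP(T,\delta)$, and~\eqref{eq:par},~\eqref{eq:nu} hold; in particular $\nu\ge2$. A function $g\in C^\infty(\rp;\R^m)$ and a number $Y\ge0$ satisfy $\|g^{(j)}\|_\infty\le Y\sigma^j$ for all $j\in\N_0$, where $0^0=1$. The controller~\eqref{eq:ctrl} is applied with $w=\bar e+n$, where $\bar e:=y-g$ and $n\in\cL^\infty$. We put
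\[
Z:=\|x^0\|+Y,\qquad D:=\|d\|_\infty+\|n\|_\infty/h,\qquad N(l,k):=\#\big(\cK\cap\{l,\dots,k-1\}\big).
\]
For $s\in[0,1]$ and $z\in\R^m$ we have $\|(I-s\kappa\Gamma)z\|^2\le(1-2sL^{-4}+s^2L^{-4})\|z\|^2\le(1-8\gamma s)\|z\|^2$. Together with $z^\top\Gamma z\ge\|z\|^2/L$ this gives
\begin{equation}\label{eq:Gamma}
\|I-s\kappa\Gamma\|\le1-4\gamma s,\qquad\|\kappa\Gamma\|\le1,\qquad\|\Gamma^{-1}\|\le L .
\end{equation}

The next lemma shows that updates are frequent.

\begin{Lemma}\label{Lem:count}
Let $h\le\delta/12$ and $0\le l\le k$. Then $N(l,k)\ge\frac{\delta}{8h}\lfloor(k-l)h/T\rfloor$. If $a=1$ a.e.\ on $[t_l,t_k]$, then $N(l,k)\ge(k-l-1)/2$.
\end{Lemma}
\begin{proof}
Call $i$ good if $\int_{I_i}a\ge\vartheta h$. If $i$ is good, then $i\in\cK$ or $i+1\in\cK$. Grouping $l,\dots,k-1$ into consecutive pairs proves the second claim.

Now take a window of length $T$ and consider the indices $i$ for which $I_i\cup I_{i+1}$ lies in it. The corresponding slots $I_i$ cover the window up to a length of at most $3h$. Those which are not good contribute at most $\vartheta T=\delta/2$ to $\int a$. So at least $(\delta/2-3h)/h\ge\delta/(4h)$ of these indices are good, and the window contains at least $\delta/(8h)$ slots with index in $\cK$. Finally, $[t_l,t_k]$ contains $\lfloor(k-l)h/T\rfloor$ non-overlapping windows.
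\end{proof}

We now introduce coordinates in which an update acts as a contraction. Let
\[
F_l:=R_{r+1-l}\quad(1\le l\le r),\qquad F_l:=SQ^{l-r-1}P\quad(l>r),\qquad \cD_jf:=f^{(j)}-\sum_{l=1}^jF_lf^{(j-l)} .
\]
Then $\|F_l\|\le L^l$. For $0\le j\le\nu$ and a scaling parameter $\omega\ge\omega_0$, which is used only in the analysis, define
\begin{gather*}
z_j:=\begin{cases}\cD_jy,&j<r,\\ \Gamma v^{(j)}+SQ^{j-r}\eta,&j\ge r,\end{cases}
\qquad v_j:=-\kappa\sum_{k\in\cK}\chi_kp_k^{(j)},\\
\xi_j:=\omega^{-j}\big(z_j-\cD_jg-\Gamma(v^{(j)}-v_j)\big).
\end{gather*}
Put $\xi:=(\xi_0,\dots,\xi_{\nu-1})$ and $\beta:=\xi_\nu$. Since $v_0=v$ and $v_\nu=0$, we have
\[
\xi_0=\bar e,\qquad \beta=\omega^{-\nu}\big(SQ^{\nu-r}\eta-\cD_\nu g\big).
\]
On $(\R^m)^\nu$ let $\Pi_j$ be the projection onto block $j\in\{0,\dots,\nu-1\}$, let $E:=\Pi_{\nu-1}^\top$, and let $J\xi:=(\xi_1,\dots,\xi_{\nu-1},0)$. With $f_l:=\omega^{-l}F_l$ set
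\[
H:=J+\begin{bmatrix}f_1\\ \vdots\\ f_\nu\end{bmatrix}\Pi_0,\qquad
G:=\begin{bmatrix}\Pi_0\\ \Pi_0H\\ \vdots\\ \Pi_0H^{\nu-1}\end{bmatrix}.
\]
For a polynomial $p$ write $[p]:=(p,\omega^{-1}\dot p,\dots,\omega^{1-\nu}p^{(\nu-1)})$. It is essential that the numerical constants in the next lemma do not depend on $\nu$.

\begin{Lemma}\label{Lem:coord}
For every $\omega\ge\omega_0$ there is a function $\rho$ with $\|\rho\|_\infty\le\|d\|_\infty/\omega$ such that, almost everywhere,
\begin{equation}\label{eq:xi}
\dot\xi=\omega(H\xi+E\beta+\rho)-\kappa\sum_{k\in\cK}\dot\chi_k\,\Gamma[p_k].
\end{equation}
Moreover, $\|H\|\le2$, $\|G-I\|\le\gamma$, $\|\xi(0)\|\le2Z$ and
\begin{equation}\label{eq:beta}
\|\beta(t)\|\le(\omega_0/\omega)^\nu\,2^{-\nu}\big(\|\eta(t)\|+Y\big).
\end{equation}
\end{Lemma}
\begin{proof}
We have $\frac{\rm d}{{\rm d}t}\cD_jf=\cD_{j+1}f+F_{j+1}f$, and~\eqref{eq:sys} gives $\cD_ry=z_r+d_1$. Hence, for $j<\nu$,
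\[
\dot z_j=z_{j+1}+F_{j+1}y+\omega^{j+1}\rho_j,\qquad
\omega^{j+1}\rho_j:=\begin{cases}0,&j<r-1,\\ d_1,&j=r-1,\\ SQ^{j-r}d_2,&j\ge r.\end{cases}
\]
Together with $\dot v_j=v_{j+1}-\kappa\sum_{k\in\cK}\dot\chi_kp_k^{(j)}$ this yields~\eqref{eq:xi}.

Let $\alpha:=\max\{L,\sigma\}/\omega=\gamma\omega_0/(2\omega)\le1/16$. For $j\ge r$ we have $\|\rho_j\|\le\omega^{-r}\alpha^{j-r+1}\|d_2\|$, which gives the bound on $\rho$. From $\|f_l\|\le\alpha^l$ we get $\|H\|\le2$. Further,
\[
\omega^{-j}\|\cD_jg\|_\infty\le(j+1)\alpha^jY,\qquad \omega^{-j}\|SQ^{j-r}\|\le\alpha^j\quad(j\ge r).
\]
Since $(\nu+1)16^{-\nu}\le2^{-\nu}$, this proves~\eqref{eq:beta}. As $v$ and all $v_j$ vanish on $I_0$, it also gives $\|\xi_j(0)\|\le(j+1)\alpha^jZ\le2^{-j}Z$; for $j<r$ we use here that $\|z_j(0)\|\le(j+1)L^j\|x^0\|$. Thus $\|\xi(0)\|\le2Z$.

Finally, $\Pi_{j+1}=\Pi_jH-f_{j+1}\Pi_0$ for $j\le\nu-2$. By induction, $\Pi_j=\Pi_0H^j-\sum_{l=1}^jf_l\Pi_0H^{j-l}$. This means $I=(I-W)G$, where $W$ is the strictly lower triangular block Toeplitz matrix with $f_l$ on its $l$th subdiagonal. Since $\|W\|\le\alpha/(1-\alpha)$, we obtain $\|G-I\|\le\alpha/(1-2\alpha)\le2\alpha\le\gamma$.
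\end{proof}

The last lemma describes the effect of one slot. Write
\[
\theta:=\omega h,\qquad X_k:=\|\xi(t_k)\|,\qquad B_k:=\max_{0\le t\le t_{k+1}}\|\beta(t)\| .
\]

\begin{Lemma}\label{Lem:slot}
There is $c\ge1$, depending only on $\nu$ and $\vartheta$, such that the following holds whenever $\omega\ge\omega_0$ and $\theta\le1$. For $k\in\N_0$, $t\in I_k$ and $\mu_k:=\theta(X_k+B_k)+\theta^{1-\nu}hD$,
\begin{align}
\|\xi(t)-\xi(t_k)\|\le c\mu_k\quad\text{and}\quad X_{k+1}&\le\ee^{2\theta}(X_k+\theta B_k+hD)&&\text{if }k\notin\cK,\label{eq:idle}\\
\|[p_k](t)-G\xi(t_k)\|&\le c\mu_k&&\text{if }k\in\cK,\label{eq:fit}\\
\|\xi(t)-(I-\kappa\chi_k(t)\Gamma G)\xi(t_k)\|&\le c\mu_k&&\text{if }k\in\cK.\label{eq:update}
\end{align}
\end{Lemma}
\begin{proof}
In this proof $c$ may increase from line to line. If $k\notin\cK$, then the sum in~\eqref{eq:xi} vanishes on $I_k$, and~\eqref{eq:idle} follows by variation of constants from $\|H\|\le2$ and $\theta\|\rho\|_\infty\le hD$.

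Let $k\in\cK$. Then $k-1\notin\cK$, so for $t\in I_{k-1}$
\[
\bar e(t)=\Pi_0\ee^{\omega(t-t_k)H}\xi(t_k)+\omega\int_{t_k}^t\Pi_0\ee^{\omega(t-s)H}\big(E\beta(s)+\rho(s)\big)\dd s .
\]
For $j\le\nu-2$ we have $\Pi_0H^jE=\Pi_0J^jE=0$. Hence $\|\Pi_0\ee^{sH}E\|\le c|s|^{\nu-1}$ for $|s|\le1$. The polynomial
\[
\tilde p(t):=\sum_{j=0}^{\nu-1}\frac{\omega^j(t-t_k)^j}{j!}\,\Pi_0H^j\xi(t_k)
\]
therefore satisfies, almost everywhere on $I_{k-1}$,
\[
\|w-\tilde p\|\le c\theta^\nu(X_k+B_k)+chD=c\,\theta^{\nu-1}\mu_k .
\]
The set $\Omega:=\{s\in[0,1]\mid a(t_{k-1}+hs)=1\}$ has measure at least $\vartheta$. The polynomial $f(s):=(p_k-\tilde p)(t_{k-1}+hs)$ is the orthogonal projection in $\cL^2(\Omega)$ of $(w-\tilde p)(t_{k-1}+h\,\cdot)$ onto the polynomials of degree less than $\nu$. Thus $\int_\Omega\|f\|\le\|f\|_{\cL^2(\Omega)}\le c\theta^{\nu-1}\mu_k$. Apply Lemma~\ref{Lem:analytic} on $[0,1]$ with the norm $\max_{j<\nu}\max_{[0,2]}\|f^{(j)}\|$. For $t\in I_k$ and $j<\nu$ this gives
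\[
\omega^{-j}\|(p_k-\tilde p)^{(j)}(t)\|\le c\,\theta^{\nu-1-j}\mu_k\le c\mu_k .
\]
Moreover, $[\tilde p](t)=\ee^{\omega(t-t_k)J}G\xi(t_k)$ differs from $G\xi(t_k)$ by at most $c\theta X_k$. This proves~\eqref{eq:fit}.

For $t\in I_k$, equation~\eqref{eq:xi} gives
\[
\xi(t)=\ee^{\omega(t-t_k)H}\xi(t_k)+\int_{t_k}^t\ee^{\omega(t-s)H}\Big(\omega E\beta(s)+\omega\rho(s)-\kappa\dot\chi_k(s)\Gamma[p_k](s)\Big)\dd s .
\]
Each exponential differs from $I$ by at most $c\theta$. The terms with $\beta$ and $\rho$ contribute at most $c(\theta B_k+hD)$. Since $\dot\chi_k\ge0$, $\int_{t_k}^t\dot\chi_k=\chi_k(t)\le1$ and $\|\kappa\Gamma\|\le1$, inserting~\eqref{eq:fit} yields~\eqref{eq:update}.
\end{proof}

\begin{Proposition}\label{Prop:main}
There are $h_0\in(0,1]$ and $C\ge1$, depending only on $L,T,\delta,\sigma,\nu$, such that the following holds under the standing hypotheses for all $h\le h_0$ and $\Lambda\ge Z+D$.
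\begin{enumerate}[label=(\alph*)]
\item $\|x\|_\infty+\|u\|_\infty+\|\bar e\|_\infty\le Ch^{2-\nu-r}\Lambda$.
\item If $0\le s\le t$ and $a=1$ a.e.\ on $[0,s]$, then
\[
\|\bar e(t)\|\le C\ee^{-\gamma s/(2h)}Z+60K^2L^32^{-\nu}Z+Ch^{2-\nu}D .
\]
\item If $0\le s\le t$ and $a=1$ a.e.\ on $[s,t]$, then $\|\bar e(t)\|\le C\big(h^{2-\nu}\ee^{-\gamma(t-s)/(2h)}+h^{1/\nu}\big)\Lambda$.
\item If $a=1$ a.e.\ on $[0,t]$, then $\|\bar e(t)\|\le\|\bar e(0)\|+Ch^{1/\nu}\Lambda$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $c$ be the constant of Lemma~\ref{Lem:slot}. We start with $h_0=\min\{1,\delta/12\}$, and decrease $h_0$ and increase $C$ finitely often.

\emph{Step 1. A recursion.} Suppose that $\omega\ge\omega_0$ and $c\theta\le\gamma$. By~\eqref{eq:Gamma} and Lemma~\ref{Lem:coord}, we have $\|I-\kappa\Gamma G\|\le1-3\gamma$, and $\|I-s\kappa\Gamma G\|\le1+\gamma$ for $s\in[0,1]$. Hence Lemma~\ref{Lem:slot} gives
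\begin{equation}\label{eq:inslot}
\|\xi(t)\|\le2X_k+B_k+c\theta^{1-\nu}hD\qquad(t\in I_k).
\end{equation}
It also gives $X_{k+1}\le\ee^{-2\gamma}X_k+b_k$ for $k\in\cK$ and $X_{k+1}\le\ee^{2\theta}X_k+b_k$ for $k\notin\cK$, where
\[
b_k:=\begin{cases}c\theta B_k+c\theta^{1-\nu}hD,&k\in\cK,\\ \ee^{2\theta}(\theta B_k+hD),&k\notin\cK.\end{cases}
\]
Consequently, for $l\le k$,
\begin{equation}\label{eq:rec}
X_k\le\Psi(l,k)X_l+\sum_{i=l}^{k-1}\Psi(i+1,k)b_i,\qquad \Psi(l,k):=\ee^{2\theta(k-l)-2\gamma N(l,k)} .
\end{equation}

\emph{Step 2. The amplification caused by the losses.} In Steps~2--4 we take $\omega=\omega_0$. For small $h$ we have $c\theta\le\gamma$ and $\gamma\delta/(8h)\ge3\omega_0T$. Lemma~\ref{Lem:count} then gives $\gamma N(l,k)\ge3\theta(k-l)-3\omega_0T$, so that
\[
\Psi(l,k)\le K\ee^{-\theta(k-l)-\gamma N(l,k)} .
\]
The numbers $N(i+1,k)$ are distinct for distinct $i\in\cK$ with $i<k$. Therefore
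\[
\sum_{i<k,\ i\notin\cK}\Psi(i+1,k)\le\frac{K}{1-\ee^{-\theta}},\qquad \sum_{i<k,\ i\in\cK}\Psi(i+1,k)\le\frac{K}{1-\ee^{-\gamma}} .
\]
The quantity $\theta\ee^{2\theta}/(1-\ee^{-\theta})+c\theta/(1-\ee^{-\gamma})$ tends to $1$ as $h\to0$, so it is at most $2$ for small $h$. Since $B_i\le B_k$ and $X_0\le2Z$, estimate~\eqref{eq:rec} yields $X_k\le2K\ee^{-\gamma N(0,k)}Z+2KB_k+Ch^{2-\nu}D$. By~\eqref{eq:inslot},
\begin{equation}\label{eq:global}
\|\xi(t)\|\le4K\ee^{-\gamma N(0,k)}Z+5KB_k+Ch^{2-\nu}D\qquad(t\in I_k).
\end{equation}

\emph{Step 3. The small-gain argument and assertion (b).} Let $M_k:=\max_{[0,t_{k+1}]}\|\xi\|<\infty$. On $[0,t_{k+1}]$ we have $\|y\|\le M_k+Y$, so the second equation in~\eqref{eq:sys} gives
\[
\|\eta(t)\|\le L\|x^0\|+L^3(M_k+Y)+L^2D .
\]
By~\eqref{eq:beta} it follows that $B_k\le2^{-\nu}L^3(M_k+2Z+D)$. Now~\eqref{eq:nu} and~\eqref{eq:global} imply $M_k\le4KZ+\frac12M_k+Z+Ch^{2-\nu}D$. Hence, for all $k$,
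\begin{equation}\label{eq:MB}
M_k\le10KZ+Ch^{2-\nu}D,\qquad B_k\le12KL^32^{-\nu}Z+Ch^{2-\nu}D ,
\end{equation}
and in particular
\begin{equation}\label{eq:xieta}
\|\xi\|_\infty+\|\eta\|_\infty\le Ch^{2-\nu}\Lambda .
\end{equation}
In the situation of (b) take $k=\lfloor t/h\rfloor$. Lemma~\ref{Lem:count} gives $N(0,k)\ge N(0,\lfloor s/h\rfloor)\ge s/(2h)-1$. Inserting this and~\eqref{eq:MB} into~\eqref{eq:global} proves (b).

\emph{Step 4. Assertion (a).} By~\eqref{eq:fit},~\eqref{eq:MB} and~\eqref{eq:xieta}, we have $\|[p_k]\|\le Ch^{2-\nu}\Lambda$ on $I_k$ for $k\in\cK$. On such a slot
\[
v^{(j)}-v_j=-\kappa\sum_{i=1}^j\binom ji\chi_k^{(i)}p_k^{(j-i)},
\]
and on all other slots this difference vanishes. Thus $\|v^{(j)}-v_j\|_\infty\le Ch^{2-\nu-r}\Lambda$ for $j\le r$. Since $r<\nu$, the function $\xi_r=\omega_0^{-r}(S\eta+\Gamma v_r-\cD_rg)$ is a block of $\xi$. Hence $\|v_r\|_\infty\le Ch^{2-\nu}\Lambda$ by~\eqref{eq:Gamma} and~\eqref{eq:xieta}, which gives the bound on $u=v^{(r)}$. The definition of $\xi_j$ gives the same bound for $z_0,\dots,z_{r-1}$. It carries over recursively to $y^{(j)}=z_j+\sum_{l=1}^jF_ly^{(j-l)}$ for $j<r$.

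\emph{Step 5. Assertion (c).} We now describe the same solution with $\omega=h^{1/\nu-1}$. Then $\theta=h^{1/\nu}$ and $\theta^{1-\nu}h=\theta$. For small $h$ we have $\omega\ge\omega_0$ and $4c\theta\le\gamma$, so Step~1 applies. Since $\|\xi(t)\|$ is nonincreasing in $\omega$, estimate~\eqref{eq:xieta} remains valid. As $\omega^{-\nu}=h^{\nu-1}$, estimate~\eqref{eq:beta} gives $B_i\le Ch\Lambda$. Hence $b_i\le C\theta\Lambda$ for all $i$.

Let $a=1$ a.e.\ on $[s,t]$, and put $l:=\lceil s/h\rceil$ and $k:=\lfloor t/h\rfloor$. If $k<l$, then $t-s<h$, and (c) follows from~\eqref{eq:xieta}. Otherwise Lemma~\ref{Lem:count} and $2\theta\le\gamma/2$ give $\Psi(i,j)\le\ee^{\gamma}\ee^{-\gamma(j-i)/2}$ for $l\le i\le j\le k$. By~\eqref{eq:rec},
\begin{equation}\label{eq:local}
X_j\le C\ee^{-\gamma(j-l)/2}X_l+C\theta\Lambda\qquad(l\le j\le k).
\end{equation}
Since $k-l\ge(t-s)/h-2$, assertion (c) follows from~\eqref{eq:inslot} and~\eqref{eq:xieta}.

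\emph{Step 6. Assertion (d).} Keep the notation of Step~5, with $s=0$. Then $X_0\le2Z$ and~\eqref{eq:local} give $X_j\le C\Lambda$, and hence $\mu_j\le C\theta\Lambda$, for $j\le k$. Take block $0$ in~\eqref{eq:idle} and~\eqref{eq:update}, and use $\Pi_0G=\Pi_0$ and~\eqref{eq:Gamma}. For $j\le k$ we obtain
\[
\max_{I_j}\|\bar e\|\le\|\bar e(t_j)\|+C\theta\Lambda,\qquad\text{and}\qquad \|\bar e(t_{j+1})\|\le(1-4\gamma)\|\bar e(t_j)\|+C\theta\Lambda\quad\text{if }j\in\cK .
\]
It follows that
\[
\|\bar e(t)\|\le\|\bar e(0)\|+C\theta\Lambda\Big(1+\sum_{j<k}(1-4\gamma)^{N(j+1,k)}\Big).
\]
The sum is bounded in terms of $\gamma$, because $N(j+1,k)\ge(k-j-2)/2$. This proves (d).
\end{proof}

\section{Proofs of the main results}\label{App:B}

\begin{proof}[Proof of Theorem~\ref{Thm:adaptive}]
\emph{Step 1. Preparations.} The pair $(e,\eta)$ satisfies~\eqref{eq:sys} with the same matrices and the bounded disturbance
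\[
\tilde d:=\Big(d_1+\sum_{i=1}^rR_i\yr^{(i-1)}-\yr^{(r)},\ d_2+P\yr\Big).
\]
We call this the error system and denote its state by $\tilde x:=(e,\dots,e^{(r-1)},\eta)$.

If $\tau(t)\le s\le t$, then $\tau(s)=\tau(t)$. Hence $\tau$ is nondecreasing, and $\vp$ is left-continuous at every $t$ with $\vp(t)>0$. If $\ell$ is a Lipschitz constant of the nondecreasing function $\vp_0$, then
\begin{equation}\label{eq:lip}
\vp(t)\le\vp_0(t-\tau(s))\le\vp(s)+\ell(t-s)\qquad(s\le t).
\end{equation}

\emph{Step 2. An estimate for one run of the linear controller.} Let the system belong to $\Sigma_{m,r}(L)$, let $a\in\cP(T,\delta)$, and let~\eqref{eq:par},~\eqref{eq:nu} hold with $\sigma=0$. Suppose that~\eqref{eq:ctrl} runs forever from a time $s_*$, with $w=e$ and $h\le h_0$, and let $\Lambda\ge\|\tilde x(s_*)\|+\|\tilde d\|_\infty$. The class $\cP(T,\delta)$ is invariant under forward time shifts. So Proposition~\ref{Prop:main} applies to the error system with time origin $s_*$ and with $g=0$, $Y=0$, $n=0$. We claim that
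\begin{equation}\label{eq:run}
\vp(t)\|e(t)\|\le\vp(s_*)\|e(s_*)\|+C'h^{1/\nu}\Lambda\qquad(t\ge s_*),
\end{equation}
where $C'$ denotes constants depending only on $L,T,\delta,\nu$ and $\vp_0$. There are three cases.

If $\tau(t)\ge s_*$, we apply part (c) on $[\tau(t),t]$. Since $\vp_0\in\Phi_0$, we have $\vp_0(s)\le C's^{\nu-1}$ for all $s\ge0$. Hence $\sup_{s\ge0}\vp_0(s)h^{2-\nu}\ee^{-\gamma s/(2h)}\le C'h$, and~\eqref{eq:run} follows.

If $\tau(t)<s_*$ and $t-s_*\ge\sqrt h$, we apply part (c) on $[s_*,t]$ and use $h^{2-\nu}\ee^{-\gamma/(2\sqrt h)}\le C'h$.

If $\tau(t)<s_*$ and $t-s_*<\sqrt h$, then part (d) and~\eqref{eq:lip} give
\[
\vp(t)\|e(t)\|\le\big(\vp(s_*)+\ell\sqrt h\big)\|e(s_*)\|+\|\vp_0\|_\infty Ch^{1/\nu}\Lambda .
\]
This implies~\eqref{eq:run}, since $\|e(s_*)\|\le\Lambda$ and $\sqrt h\le h^{1/\nu}$.

\emph{Step 3. The stages are well defined.} Suppose that $s_j<\infty$ and
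\begin{equation}\label{eq:ind}
\vp(s_j)\|e(s_j)\|\le1-2^{-(j-1)} .
\end{equation}
This holds for $j=1$ because $\vp(0)=0$. The linear controller of stage $j$ defines a unique solution on $[s_j,\infty)$. By~\eqref{eq:lip},~\eqref{eq:ind}, and since $u=0$ on the first slot, condition~\eqref{eq:switch} fails on a right neighbourhood of $s_j$. By~\eqref{eq:lip} and continuity of $u$ and $e$, the set of times satisfying~\eqref{eq:switch} is closed under decreasing limits. So it is empty or has a least element $s_{j+1}>s_j$. In both cases
\begin{equation}\label{eq:instage}
\vp(t)\|e(t)\|<1-2^{-j}\qquad(s_j\le t<s_{j+1}).
\end{equation}
If $s_{j+1}<\infty$, then $\vp$ vanishes or is left-continuous at $s_{j+1}$. Hence~\eqref{eq:ind} holds for $j+1$.

\emph{Step 4. There are finitely many stages.} Choose $L\in\N$ so large that the system belongs to $\Sigma_{m,r}(L)$, that $a\in\cP(L,1/L)$, and that $\|\tilde x(0)\|,\|\tilde d\|_\infty\le L$. Suppose that all $s_j$ are finite, and consider the infinitely many $j$ with $L_j=L$.

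For these $j$, the parameters $\kappa_j,\vartheta_j$ are those of~\eqref{eq:par} for $T=L$, $\delta=1/L$ and $\sigma=0$. Here $K=\ee^{48L^6}$, so $\nu_j=r+80L^6$ satisfies~\eqref{eq:nu}. Thus $h_0$, $C$ and $C'$ are the same for all these $j$. The state matrix of the error system has norm at most $1+rL+3L\le(r+4)L$. Variation of constants therefore gives $\|\tilde x(s_j)\|+\|\tilde d\|_\infty\le\Lambda_j$.

By~\eqref{eq:stage} we have $h_j^{1/\nu_j}\Lambda_j=4^{-j}$ and $h_j\le4^{-j}$. Choose such a $j$ with $4^{-j}\le h_0$, $C'4^{-j}<2^{-j}$ and $C4^{-j}<1$. Along the solution generated by stage $j$, estimates~\eqref{eq:run},~\eqref{eq:ind} and Proposition~\ref{Prop:main}(a) give, for all $t\ge s_j$,
\begin{gather*}
\vp(t)\|e(t)\|\le1-2^{-(j-1)}+C'4^{-j}<1-2^{-j},\\
\|u(t)\|+\sup_{s\ge s_j}\|e(s)\|\le C\big(h_j^2\Lambda_j\big)h_j^{-\nu_j-r}\le C4^{-j}h_j^{-\nu_j-r}<h_j^{-\nu_j-r}.
\end{gather*}
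So~\eqref{eq:switch} never occurs and $s_{j+1}=\infty$, a contradiction. Hence there is a last stage $j_*$. This proves (i), and (ii) follows from~\eqref{eq:instage}.

\emph{Step 5. Boundedness.} The number $L_{j_*}$ need not be a valid bound for the plant, so we argue directly. Let $a\in\cP(T,\delta)$. Since~\eqref{eq:switch} never occurs in the last stage, $u$ is bounded, and $\int_t^{t+T}a\|e\|$ is bounded uniformly in $t\ge s_{j_*}$.

Let $V$ be the finite-dimensional space of outputs of the error system with zero input and zero disturbance. Its elements are real-analytic, and we equip it with the norm $\max_{i<r}\max_{[0,T]}\|f^{(i)}\|$. For $t\ge s_{j_*}$ let $f_t\in V$ be the output with initial state $\tilde x(t)$. Since $u$ and $\tilde d$ are bounded, $e(t+s)-f_t(s)$ is bounded uniformly in $t\ge s_{j_*}$ and $s\in[0,T]$. Therefore $\int_0^Ta(t+s)\|f_t(s)\|\dd s$ is bounded uniformly in $t$, and by Lemma~\ref{Lem:analytic} so is $|f_t|_V$.

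As $f_t^{(i)}(0)=e^{(i)}(t)$ for $i<r$, the functions $y,\dots,y^{(r-1)}$ are bounded. Then $\eta$ is bounded because $Q$ is Hurwitz, and $y^{(r)}\in\cL^\infty$ by~\eqref{eq:sys}. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:fixed}]
\emph{Step 1. Choice of $\sigma$ and $\nu$.} Put $\sigma:=(c_rL/\lambda)^{1/r}$, $g:=y_\sigma$ and $Y:=c_rL$. By Lemma~\ref{Lem:smooth} we have $\|g^{(j)}\|_\infty\le Y\sigma^j$ and $\|e-\bar e\|_\infty\le\lambda$. Moreover, $Z\le(1+c_r)L$. Let $\nu$ be the least integer greater than $r$ with
\[
2^\nu\ge60K^2L^4(1+c_r)/\lambda .
\]
Then~\eqref{eq:nu} holds, and $60K^2L^32^{-\nu}Z\le\lambda$. Since $\ln K=48L^4T\max\{L,\sigma\}$ and $\ln(1/\lambda)\le r\lambda^{-1/r}$, this $\nu$ satisfies~\eqref{eq:order}.

\emph{Step 2. Choice of $h$.} Let $h\le\min\{h_0,\delta^2\}$ and $\ve:=h^\nu$, and suppose that $\|d\|_\infty,\|n\|_\infty\le\ve$. Then $D\le2h^{\nu-1}$, so $h^{2-\nu}D\le2h$ and we may take $\Lambda=(1+c_r)L+2$. Below, $o(1)$ denotes terms which tend to zero as $h\to0$, uniformly in $t$ and in all admissible systems, signals and initial values.

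For $t\le\sqrt h\le\delta$, Proposition~\ref{Prop:main}(d) gives $\|e(t)\|\le\|e(0)\|+2\lambda+o(1)$. Since $\vp$ is Lipschitz and $\|e(0)\|\le2L$, we obtain
\[
\vp(t)\|e(t)\|\le q+2\lambda\|\vp\|_\infty+o(1)\le\tfrac12(1+q)+o(1).
\]
For $t\ge\sqrt h$, Proposition~\ref{Prop:main}(b) with $s=\sqrt h$ gives $\|\bar e(t)\|\le\lambda+o(1)$. Hence
\[
\vp(t)\|e(t)\|\le2\lambda\|\vp\|_\infty+o(1)\le\tfrac12(1-q)+o(1).
\]
Fixing a sufficiently small $h$ proves (i). For this $h$, assertion (ii) follows from Proposition~\ref{Prop:main}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Choose $\nu$ by~\eqref{eq:nu} with $\sigma=0$. In the notation of the proof of Theorem~\ref{Thm:adaptive}, the quantity $\|\tilde x(0)\|+\|\tilde d\|_\infty$ is bounded by a number $\Lambda>0$ depending only on $L$. Choose $h\le h_0$ with $C'h^{1/\nu}\Lambda\le1/2$. Then~\eqref{eq:run} with $s_*=0$ gives $\vp_0(t-\tau(t))\|e(t)\|\le1/2$ for all $t\ge0$. By Proposition~\ref{Prop:main}(a), both $\|u\|_\infty$ and $\|e\|_\infty$ are at most $U:=Ch^{2-\nu-r}\Lambda$. The assertion follows with $\ve:=1/(4U)$.
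\end{proof}

\end{document}
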